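# A dimension-free count of deep local minima for single neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a logistic neuron with the square loss, patterns of norm at most 1 and weights of norm at most $R$ has $\exp(\Theta(R^2/\sqrt\delta))$ local minima of depth $\delta$, in the worst case over all dimensions and all samples. This holds for every $R>\ln 2$ and for no smaller $R$. At each radius, every smooth pair of loss and transfer function either shows the same dependence on $\delta$ or allows at most one deep minimum.

## 1 INTRODUCTION

A neuron with weight vector $\mathbf w\in\mathbf R^d$ and transfer function $\phi$ maps a pattern $\mathbf x$ to the output $\phi(\mathbf x\cdot\mathbf w)$. Given a loss function $L$ and examples $\langle(\mathbf x_t,y_t)\rangle_{1\le t\le n}$ with labels $y_t\in\phi(\mathbf R)$, it is trained by minimizing the error function

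$$E(\mathbf w)=\frac1n\sum_{t=1}^n L(y_t,\phi(\mathbf x_t\cdot\mathbf w)).$$

We average the losses so that samples of different sizes can be compared.

Auer, Herbster and Warmuth [AHW96] proved that for bounded losses $E$ can have $\lfloor n/d\rfloor^d$ local minima. Their construction drives the neuron into saturation with very large values of $\mathbf x_t\cdot\mathbf w$. Its minima also become shallow as they multiply: each weight affects only a $1/d$ fraction of the examples, so every barrier has height $O(1/d)$. We ask what remains if saturation is limited and shallow minima are ignored. *With patterns in the unit ball and weights in the ball of radius $R$, how many local minima can be separated by barriers of height $\delta$?*

Call the worst-case number $N(R,\delta)$. The dimension and the number of examples are unrestricted. For the logistic function $\sigma(z)=1/(1+e^{-z})$, small $\delta$, and the three losses mentioned in [AHW96], the answer is as follows.

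| loss | $N(R,\delta)$ |
|---|---|
| entropic | at most 1 (known, by convexity) |
| square | at most 1 for $R\le\ln2$, and $\exp(\Theta(R^2/\sqrt\delta))$ for $R>\ln 2$ |
| absolute | $\exp(\Theta(R^2/\delta))$ |

Fixing $R$ just above $\ln 2$ shows that exponentially many minima arise without any saturation. Fixing $\delta$ gives exponentially many minima whose barriers do not shrink with the dimension. The exponent $1/2$ is universal: at a fixed radius, every smooth pair $(L,\phi)$ has either $N\le1$ or $\ln N=\Theta(\delta^{-1/2})$. The signs of the second and fourth derivatives of $L(y,\phi(\cdot))$ decide which.

Spurious minima of single neurons go back to [SS89, BRS89]. Safran and Shamir [SS16] adapted the construction of [AHW96] to obtain $2^d$ minima for a ReLU neuron on nearly realizable data. For random data there are uniqueness theorems [MBM18] and Kac–Rice counts [MBB20, MS26]. These works do not count minima by barrier height. Such counts are studied in topological persistence, where a $C^k$ function of $d$ variables is known to have $O(\delta^{-d/k})$ features of depth $\delta$ (see [BPP+22] and the earlier work of Yomdin discussed there). Both the exponent and the constant in that bound depend on $d$. Closest in spirit to our lower bound, Chaudhuri and Fiete [CF17] used expander codes to give Hopfield networks exponentially many robust states. We know of no earlier dimension-free count for a neuron.

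Section 2 defines depth. Section 3 proves the dichotomy for smooth losses, and Section 4 finds the dependence on $R$ for the logistic function. Section 5 shows how the count falls as the examples become realizable.

The square root has a short explanation. A cubic cannot have two minima, so two minima at distance $\varepsilon$ are separated by a barrier of height $O(\varepsilon^4)$. A ball of radius $R$ has room for about $R^2/\varepsilon^2$ independent choices of size $\varepsilon$. The difficulty is to attain both estimates at once. The average of $m$ double wells in separate weights divides the depth by $m$, which gives only $\ln N\approx\delta^{-1/3}$. We restrict this average to an affine subspace in which every move changes a constant fraction of the coordinates. Exponentially many minima survive, and they regain the full order of depth.

## 2 PRELIMINARIES

We use a quantitative form of the minimum-containing sets of [AHW96]. Throughout, $\|\cdot\|$ is the Euclidean norm.

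**Definition 2.1** Let $f$ be a continuous function on a Euclidean space and let $\delta>0$. A nonempty bounded open set $U$ is *$\delta$-deep* for $f$ if $\min_{\partial U}f\ge\min_{\overline U}f+\delta$. A minimizer of $f$ on $\overline U$ is a *bottom* of $U$.

A bottom is a local minimum. We define $N(R,\delta)$ as the supremum, over all dimensions and all samples with $\|\mathbf x_t\|\le1$, of the number of disjoint $\delta$-deep sets for $E$ inside the ball $\|\mathbf w\|\le R$. Three facts follow directly from Definition 2.1.

- **(F1)** The segment between bottoms $\mathbf w,\mathbf w'$ of disjoint $\delta$-deep sets contains a point where $f\ge\max(f(\mathbf w),f(\mathbf w'))+\delta$.
- **(F2)** If $U_1,U_2$ are $\delta$-deep for $f_1,f_2$, then $U_1\times U_2$ is $\delta$-deep for $f_1(\mathbf u)+f_2(\mathbf v)$.
- **(F3)** Changing $f$ by at most $\varepsilon$ on $\overline U$ reduces the depth by at most $2\varepsilon$.

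In constructions we give the examples nonnegative real multiplicities. Suppose these sum to at most $\Omega$, and the weighted sum of the losses has a finite family of disjoint $\delta$-deep sets. By (F3) and rational approximation, these sets are $\delta/(2\Omega)$-deep for the error function of an ordinary sample.

## 3 DEEP MINIMA FOR SMOOTH LOSSES

Write $\ell_y(z)=L(y,\phi(z))$. In this section we assume:

**(P):** $L(y,y)=0$ and $L(y,\hat y)>0$ for $y\ne\hat y$ in $\phi(\mathbf R)$. Each $\ell_y$ is four times continuously differentiable, and $M(R)=\sup\{\ell_y^{(4)}(z): y\in\phi(\mathbf R),\ |z|\le R\}$ is finite for all $R$.

For example, the square loss satisfies (P) with any bounded $C^4$ transfer function.

**Theorem 3.1** *Let $\phi$ and $L$ satisfy (P), and fix $R>0$.*

*(i) If all $\ell_y$ are convex on $[-R,R]$, or if $M(R)\le0$, then $N(R,\delta)\le1$ for all $\delta>0$.*

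*(ii) Otherwise there is a $c>0$ such that for all sufficiently small $\delta$*

$$\exp\left(\frac c{\sqrt\delta}\right)\le N(R,\delta)\le2\exp\left(\frac{R^2}4\sqrt{\frac{M(R)}\delta}\right).$$

### 3.1 AN UPPER BOUND THAT IS INDEPENDENT OF THE DIMENSION

For a sample with $\|\mathbf x_t\|\le 1$ and for $p\ge2$ let $|\mathbf v|_p=(\frac1n\sum_t|\mathbf x_t\cdot\mathbf v|^p)^{1/p}$. Let $\mu_p$ be the $p$-th absolute moment of a standard normal variable. The next lemma is a case of the dual Sudakov inequality [PT86]. We include its standard proof [LT91] to obtain the constant.

**Lemma 3.2** *If $\mathbf w_1,\dots,\mathbf w_N$ have norm at most $R$ and $|\mathbf w_i-\mathbf w_j|_p\ge\varepsilon$ for $i\neq j$, then $N\le2\exp\big(2(2\mu_p)^{2/p}R^2/\varepsilon^2\big)$.*

**Proof.** Let $G$ be the standard Gaussian measure and $K=\{\mathbf v:|\mathbf v|_p^p<2\mu_p\}$. Markov's inequality gives $G(K)\ge1/2$. Since $K$ is symmetric,

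$$G(\mathbf a+K)=e^{-\|\mathbf a\|^2/2}\int_K\cosh(\mathbf a\cdot\mathbf v)\,dG(\mathbf v)\ge\tfrac12e^{-\|\mathbf a\|^2/2}.$$

For $\lambda=2(2\mu_p)^{1/p}/\varepsilon$ the sets $\lambda\mathbf w_i+K$ are disjoint. Hence $N\le2e^{\lambda^2R^2/2}$. $\square$

**Proof of Theorem 3.1, upper bounds.** Let $\mathbf w$ and $\mathbf w+\mathbf v$ be bottoms of disjoint $\delta$-deep sets in the ball, and put $h(\alpha)=E(\mathbf w+\alpha\mathbf v)$. By (F1), $h$ is not convex on $[0,1]$. This settles the convex case.

We have $h'(0)=h'(1)=0$, so the cubic $H$ that agrees with $h$ to first order at 0 and 1 is monotone on $[0,1]$. The remainder formula for Hermite interpolation reads

$$h(\alpha)-H(\alpha)=\tfrac1{24}\,h^{(4)}(\alpha')\,\alpha^2(1-\alpha)^2\qquad\text{for some }\alpha'\in[0,1].$$

By (F1) the left side is at least $\delta$ for some $\alpha$. Since $h^{(4)}\le M(R)|\mathbf v|_4^4$, we get

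$$M(R)\,|\mathbf v|_4^4\ge384\,\delta.\tag{1}$$

This is impossible if $M(R)\le0$. Otherwise apply Lemma 3.2 with $p=4$ and $\mu_4=3$. $\square$

### 3.2 BUILDING BLOCKS IN ONE DIMENSION

A *second difference* with base point $z$ is a function

$$s\mapsto\ell_y(z+as)+\ell_y(z-as)-2\ell_y(z),\qquad 0<a\le1.$$

Near 0 it equals $\ell_y''(z)a^2s^2+\frac1{12}\ell_y^{(4)}(z)a^4s^4+o(s^4)$. An *$r$-combination* is a finite nonnegative linear combination of second differences with base points in $(-r,r)$.

**Lemma 3.3** *In case (ii) of Theorem 3.1 there is an $r\in(0,R)$ for which we can find*

*(a) an $r$-combination $g(s)=s^4+o(s^4)$,*

*(b) an $r$-combination $k(s)=-s^2/2+o(s^2)$,*

*(c) a label $y^*$ and points $z_1,z_2\in(-r,r)$ at which $\ell_{y^*}''>0$ and $z_1\ell_{y^*}'(z_1)<0<z_2\ell_{y^*}'(z_2)$.*

**Proof.** We use finitely many points of $(-R,R)$, so $r$ can be chosen last. Some $\ell_y''$ is negative at such a point, which gives (b).

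This $\ell_y$ is non-constant on $(0,R)$ or on $(-R,0)$. That interval therefore contains points $z^-<z^*<z^+$ with distinct values of $\phi$. For $y^*=\phi(z^*)$ we have $\ell_{y^*}(z^*)=\ell_{y^*}'(z^*)=0<\ell_{y^*}(z^\pm)$. Take a point of $(z^*,z^+)$ with $\ell_{y^*}'>0$, and apply the mean value theorem between it and the preceding zero of $\ell_{y^*}'$. This gives a point with $\ell_{y^*}'>0$ and $\ell_{y^*}''>0$. Likewise $(z^-,z^*)$ contains a point with $\ell_{y^*}'<0$ and $\ell_{y^*}''>0$. The two points have the same sign, which gives (c).

For (a), start from a second difference with a positive quartic term. Second derivatives of both signs are available by (b) and (c). So we can cancel the quadratic term by adding a second difference with parameter $a$ and a nonnegative coefficient $O(a^{-2})$. This changes the quartic coefficient by $O(a^2)$. Choose $a$ small and normalize. $\square$

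Thus $g+\varepsilon^2k$ is a double well with minima near $\pm\varepsilon/2$ and depth of order $\varepsilon^4$. Part (c) will hold one weight in place, so that it can supply the base points.

### 3.3 SLICING A PRODUCT: MANY MINIMA WITHOUT LOSS OF DEPTH

We use the theorem of Kashin [Kas77] in the form due to Garnaev and Gluskin [GG84]. *There is an absolute constant $C_0$ such that, for all $1\le j<m$, some subspace of $\mathbf R^m$ of codimension $j$ satisfies $\|\mathbf v\|\le C_0\sqrt{\ln(em/j)/j}\;\sum_i|v_i|$ for all its vectors $\mathbf v$.*

Call the points of $\{\pm\frac12\}^m$ *vertices*, and let $D(s)=\min\left(\big||s|-\frac12\big|,\frac12\right)$.

**Lemma 3.4** *There is an absolute constant $\gamma\in(0,\frac1{100})$ with the following property. For every $d\ge1$ there are $m\in[d,2d]$, a $d$-dimensional subspace $V\subseteq\mathbf R^m$, a vertex $\mathbf q$, and at least $(3/2)^d$ disjoint open balls $B$ of the affine space $\mathbf q+V$ such that*

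*(a) $\|\xi\|\le\sqrt m$ for all $\xi\in\overline B$,*

*(b) every coordinate of the center of $B$ is within $\gamma$ of $\frac12$ or $-\frac12$,*

*(c) $\frac1m\sum_iD(\xi_i)\ge8\gamma$ for all $\xi$ on the boundary of $B$ in $\mathbf q+V$.*

**Proof.** Let $\beta>0$ be a small absolute constant and $\gamma=\beta^2/72$. We choose $V$ of codimension $j\le2\beta d$ in $\mathbf R^m$, where $m=d+j$, such that

$$\sum_i|v_i|\ge\beta\sqrt m\,\|\mathbf v\|\qquad\text{for all }\mathbf v\in V.\tag{2}$$

If $d\le\beta^{-2}$, take $j=0$. Otherwise take $j=\lceil\beta d\rceil$. Then $j/m\ge\beta/2$, and the theorem above gives (2) as soon as $C_0\sqrt{2\beta\ln(2e/\beta)}\le1$.

Next we find a translate of $V$ that passes near many vertices, by the pigeonhole argument familiar from discrepancy theory [Spe85]. Give $\mathbf R^m/V$ the quotient of the maximum norm. In this $j$-dimensional space the vertices lie in a ball of radius $1/2$, which is covered by at most $(3/\gamma)^j$ balls of radius $\gamma/2$. One of these contains a set $\Pi$ of at least $2^m(\gamma/3)^j$ vertices. Fix $\mathbf q\in\Pi$. For each $\mathbf p\in\Pi$ there is a point $\mathbf c\in\mathbf q+V$ with $\max_i|c_i-p_i|\le\gamma$. Let $B$ be the ball of radius $\beta\sqrt m/4$ around $\mathbf c$. Properties (a) and (b) are immediate.

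For (c), note that $D$ is 1-Lipschitz and that $D(\pm\frac12+s)\ge|s|-2s^2$ for all $s$. By (2), a boundary point $\mathbf c+\mathbf v$ satisfies

$$\frac1m\sum_iD(c_i+v_i)\ge\frac1m\sum_i\left(|v_i|-2v_i^2\right)-\gamma\ge\frac{\beta^2}4-\frac{\beta^2}8-\gamma=8\gamma.$$

If the balls of $\mathbf p$ and $\mathbf p'$ meet, then $\|\mathbf p-\mathbf p'\|\le\beta\sqrt m$, so the two vertices differ in at most $\beta^2m$ coordinates. For given $\mathbf p$ there are at most $2^{H_2(\beta^2)m}$ such $\mathbf p'$, where $H_2$ is the binary entropy. A greedy selection therefore leaves at least

$$\left(2^{1-H_2(\beta^2)}\,(\beta^2/216)^{2\beta}\right)^d$$

disjoint balls. The base tends to 2 as $\beta\to0$. $\square$

**Lemma 3.5** *Let $r,g,k,y^*,z_1,z_2$ satisfy (a)–(c) of Lemma 3.3, and let $R_1>r$. Suppose that $g(s)\ge c_0\min(s^4,1)$ for $|s|\le\rho$, where $c_0>0$ and $0<\rho\le\infty$. If $\rho=\infty$, suppose also that each $\ell_y$ has bounded second and third derivatives. Then there are $c,\delta_0>0$ such that*

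$$\ln N(R,\delta)\ge c\,\min(\rho,R)^2/\sqrt\delta\qquad\text{for all }R\ge R_1\text{ and }\delta\le\delta_0.$$

**Proof.** All constants below, including the upper bound on the small parameter $\varepsilon$, are independent of $R$. Apply Lemma 3.4 with $d=\lfloor c_1\min(\rho,R)^2/\varepsilon^2\rfloor$. We take the constant $c_1$ to be at most $1/8$, so that $2\varepsilon\sqrt m\le\rho$.

*Step 1: the sliced product.* Put $f=g+\varepsilon^2k$ and $F(s)=\frac1{16}+\varepsilon^{-4}f(\varepsilon s)$. As $\varepsilon\to0$, $F$ converges uniformly on bounded sets to $(s^2-\frac14)^2$. This limit is at least $D(s)^2/4$ everywhere, and at most $2\gamma^2$ within $\gamma$ of $\pm\frac12$.

Since losses are nonnegative, $k$ is bounded below, and so $k(s)\ge-C\min(s^2,1)$. If $\varepsilon^2\le c_0/C$, it follows that $f(\varepsilon s)\ge0$ for $\sqrt{C/c_0}\le|s|\le\rho/\varepsilon$. In that range $F\ge\frac1{16}\ge D^2/4$. Hence for small $\varepsilon$

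$$F\ge D^2/4-\gamma^2\ \text{ for }|s|\le\rho/\varepsilon,\qquad F\le3\gamma^2\ \text{ within }\gamma\text{ of }\pm\tfrac12.$$

By Lemma 3.4 and the Cauchy–Schwarz inequality, $\frac1m\sum_iF(\xi_i)$ is at least $15\gamma^2$ on the boundary of each ball $B$ and at most $3\gamma^2$ at its center. So each $B$ is $12\gamma^2\varepsilon^4$-deep for

$$\Phi(\xi)=\frac1m\sum_if(\varepsilon\xi_i),\qquad\xi\in\mathbf q+V.$$

*Step 2: the examples.* The weight vector is $(u,\mathbf v)\in\mathbf R\times V$, a Euclidean space of dimension $d+1$. For a constant $\kappa>0$ define

$$\tau=u/r,\qquad\xi=\mathbf q+\kappa\mathbf v/\varepsilon,\qquad\mathbf s=\kappa\mathbf v+\varepsilon\tau\mathbf q=\varepsilon\big(\xi+(\tau-1)\mathbf q\big).$$

Take a second difference in $f$, with parameters $y,z,a$ and coefficient $\omega$. For each $i\le m$ and each sign, include an example of multiplicity $\omega/m$ whose label is $y$ and whose pattern is the linear functional $(u,\mathbf v)\mapsto z\tau\pm as_i$. This pattern has norm at most $|z|/r+\kappa+\varepsilon/(2r)$. We fix $\kappa$ so that all these norms are at most 1 for small $\varepsilon$. The weighted sum of the losses is

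$$Q(\tau)+\frac1m\sum_if_\tau(s_i),\qquad Q(\tau)=2\sum\omega\,\ell_y(z\tau),$$

where $f_\tau$ is $f$ with every base point $z$ replaced by $z\tau$.

Let $\xi\in\overline B$ and $|\tau-1|\le1$. Then $\|\mathbf s\|\le2\varepsilon\sqrt m\le\rho$. The derivatives $\ell_y''$ and $\ell_y'''$ are bounded on the relevant range, so $|\partial_sf_\tau(s)|\le C|s|$ and $|\partial_\tau f_\tau(s)|\le Cs^2$. For fixed $\mathbf v$ this gives

$$\left|\frac d{d\tau}\,\frac1m\sum_if_\tau(s_i)\right|\le\frac Cm\sum_i\left(s_i^2+\varepsilon|s_i|\right)\le6C\varepsilon^2.$$

Hence there is a constant $\theta>0$ such that

$$\left|\frac1m\sum_if_\tau(s_i)-\Phi(\xi)\right|\le\gamma^2\varepsilon^4\qquad\text{for }|\tau-1|\le\theta\varepsilon^2.\tag{3}$$

*Step 3: holding $\tau$ near 1.* Add two examples with label $y^*$ and patterns $(z_1/r,\mathbf 0)$ and $(z_2/r,\mathbf 0)$. They replace $Q$ by

$$P(\tau)=Q(\tau)+\omega_1\ell_{y^*}(z_1\tau)+\omega_2\ell_{y^*}(z_2\tau).$$

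The two new losses have second derivatives bounded below by a positive constant on a fixed neighborhood of 1. Their first derivatives at 1 have opposite signs. Also $Q'$ and $Q''$ are bounded on $[0,2]$, uniformly in $\varepsilon$. Choose $\omega_1,\omega_2$ as constants so large that $P''\ge24\gamma^2/\theta^2$ on that neighborhood. Then increase one of them by a bounded amount so that $P'(1)=0$. Now the interval $|\tau-1|<\theta\varepsilon^2$ is $12\gamma^2\varepsilon^4$-deep for $P$.

By (F2), (F3) and (3), the sets $\{(u,\mathbf v):|\tau-1|<\theta\varepsilon^2,\ \xi\in B\}$ are $10\gamma^2\varepsilon^4$-deep for the weighted sum of all losses. They are disjoint, and there are at least $(3/2)^d$ of them. On these sets

$$|u|\le r+r\theta\varepsilon^2,\qquad\|\mathbf v\|\le2\varepsilon\sqrt m/\kappa\le\sqrt{8c_1}\,R/\kappa.$$

Since $R-r\ge(1-r/R_1)R$, they lie in the ball of radius $R$ when $c_1$ and $\varepsilon$ are small. The total multiplicity is at most a constant $\Omega$. Choosing $\varepsilon$ by $\delta=5\gamma^2\varepsilon^4/\Omega$ gives $\ln N(R,\delta)\ge d\ln(3/2)$, as required. $\square$

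**Proof of Theorem 3.1, lower bound.** The function $g$ of Lemma 3.3 satisfies $g(s)\ge s^4/2$ on some bounded interval $[-\rho,\rho]$. Apply Lemma 3.5 with $R_1=R$. $\square$

## 4 DEEP MINIMA FOR THE LOGISTIC FUNCTION

**Theorem 4.1** *Let $\phi=\sigma$ and let $L$ be the square loss. If $R\le\ln2$, then $N(R,\delta)\le1$. For every $R_1>\ln2$ there are $c,\delta_0>0$ such that for all $R\ge R_1$ and $\delta\le\delta_0$*

$$\exp\left(\frac{cR^2}{\sqrt\delta}\right)\le N(R,\delta)\le2\exp\left(\frac{R^2}{5\sqrt\delta}\right).$$

**Proof.** We have $\ell_y=y^2+(1-2y)\sigma-\sigma'$. With $T=\tanh(z/2)$ this gives

$$\ell_y''=\tfrac{1-T^2}8\left[1-3T^2-2(1-2y)T\right],$$

$$\ell_y^{(4)}=\tfrac{1-T^2}8\left[2(1-2y)T(2-3T^2)-(2-15T^2+15T^4)\right].$$

The first bracket is nonnegative for all $y\in(0,1)$ exactly when $|T|\le1/3$, that is, when $|z|\le\ln2$. The second bracket is at most 4, so $M(R)\le1/2$. At $T=1/3$ it tends to $16/27>0$ as $y\to0$. Thus case (ii) of Theorem 3.1 holds exactly when $R>\ln2$. This proves the upper bounds. Since $N$ is nondecreasing in $R$, it also proves the lower bound for $R_1\le R\le4$.

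For $R\ge4$ we use Lemma 3.5 with $r=3$ and $\rho=\infty$. Lemma 3.3, applied at radius 3, supplies everything except a function $g$ with a global lower bound. To construct one, let $\ell=\ell_{1/2}=T^2/4$. Then

$$\ell''+\tfrac1{24}=\tfrac38\left(T^2-\tfrac23\right)^2,$$

which has a double zero at $b=2.29\ldots$ Put $\Delta(s)=\ell(b+s)+\ell(b-s)-2\ell(b)$. The function $\Delta(s)+s^2/24$ is even and convex, and its Taylor series starts with a positive quartic term. So it is at least $c's^4$ on $[-6,6]$ for some $c'>0$. Now let

$$g(s)=\Delta(s)+\frac2{3a^2}\,\ell(as).$$

This is a 3-combination, because $2\ell(as)$ is a second difference with base point 0. Its second term equals $s^2/24+O(a^2s^4)$ on $[-6,6]$ and increases with $|s|$. Moreover $\Delta\ge-2\ell(b)=-1/3$. For small $a$ we therefore have $g(s)\ge c's^4/2$ for $|s|\le6$ and $g(s)\ge1$ for $|s|\ge6$. Dividing $g$ by its quartic coefficient completes the proof. $\square$

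**Remark.** The construction has $O(d)$ distinct examples and the loss is at most 1. Rounding the multiplicities thus gives a sample of size $O(d/\delta)$. Fixing $\delta$, we obtain for all large $d$ a sample of $O(d)$ examples in dimension $d+1$ with at least $(3/2)^d$ minima of constant depth and norm $O(\sqrt d)$. By (F3) these minima survive the arbitrary replacement of a constant fraction of the examples.

The absolute loss has a kink, and this changes the exponent.

**Theorem 4.2** *Let $\phi=\sigma$ and $L(y,\hat y)=|y-\hat y|$. For every $R_1>0$ there are $c,\delta_0>0$ such that for all $R\ge R_1$ and $\delta\le\delta_0$*

$$\exp\left(\frac{cR^2}\delta\right)\le N(R,\delta)\le2\exp\left(\frac{R^2}{2\delta}\right).$$

**Proof.** Since $|\sigma''|\le1$, the function $\ell_y(z)+z^2/2$ is a maximum of two convex functions. In the notation of Section 3.1 this gives $h\le\max(h(0),h(1))+|\mathbf v|_2^2/8$ on $[0,1]$. By (F1), $|\mathbf v|_2^2\ge8\delta$, and Lemma 3.2 with $p=2$ gives the upper bound.

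For the lower bound let $r=R_1/2$. The function $\ell_{1/2}$ is smooth near $r/2$ and has a negative second derivative there. So a positive multiple $k$ of a second difference at $r/2$ satisfies $k(s)=-s^2+o(s^2)$. It is even, bounded and Lipschitz. With $\varepsilon'=(\frac12+\gamma)\varepsilon$ put

$$f(s)=k(s)+\Lambda\big(|\sigma(s)-\sigma(\varepsilon')|+|\sigma(s)-\sigma(-\varepsilon')|\big).$$

The expression in parentheses is a constant plus $2\max(\sigma(|s|)-\sigma(\varepsilon'),0)$. For a large constant $\Lambda$ we therefore have $f(s)-f(\varepsilon')\ge\min(|s|-\varepsilon',1)$ whenever $|s|\ge\varepsilon'$.

Let $F(s)=\varepsilon^{-2}(f(\varepsilon s)-f(\varepsilon'))$. For $|s|\le\frac12+\gamma$ it converges uniformly to $(\frac12+\gamma)^2-s^2$. Hence for small $\varepsilon$ we have $F\ge D/2-\gamma$ everywhere and $F\le5\gamma/2$ within $\gamma$ of $\pm\frac12$. The balls of Lemma 3.4 are thus $\gamma\varepsilon^2/2$-deep for $\Phi(\xi)=\frac1m\sum_if(\varepsilon\xi_i)$.

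Choose examples as in Step 2 of Lemma 3.5, using the functionals $s_i$ and the labels $\sigma(\pm\varepsilon')$ for the two new terms. Their weighted loss equals $\Phi(\xi)$ plus a constant at $\tau=1$. It is $C$-Lipschitz in $\tau$, with $C$ independent of $\mathbf v$, $m$ and $\varepsilon$. Add the example $((1,\mathbf 0),\sigma(r))$ with a constant multiplicity so large that it contributes at least $(C+1)|\tau-1|$ for $|\tau-1|\le\frac12$. On this interval the total then exceeds its value at $\tau=1$ by at least $|\tau-1|$. So the sets $\{|\tau-1|<\frac12,\ \xi\in B\}$ are $\gamma\varepsilon^2/2$-deep. They lie in the ball of radius $R$ for $d=\lfloor c_1R^2/\varepsilon^2\rfloor$ with $c_1$ small. The total multiplicity is bounded, so we may take $\varepsilon^2$ to be a constant multiple of $\delta$. $\square$

## 5 FEWER MINIMA IN THE NEARLY REALIZABLE CASE

A realizable sample has no local minima other than global ones [AHW96, Theorem 5.1]. We interpolate between this fact and Theorem 4.1. Define $N(R,\delta,\eta)$ like $N(R,\delta)$, but admit only samples with $E(\mathbf w_0)\le\eta$ for some $\|\mathbf w_0\|\le R$.

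**Theorem 5.1** *Let $\phi=\sigma$, let $L$ be the square loss, and fix $R>\ln2$. There are $c,C>0$ such that the following holds for all $0<\eta\le1/2$. If $\delta>C\eta$, then $N(R,\delta,\eta)\le1$. If $\delta\le c\eta$, then*

$$c\sqrt{\eta/\delta}\le\ln N(R,\delta,\eta)\le C\sqrt{\eta/\delta}\,\ln(1/\eta).$$

We do not know whether the logarithm is needed.

**Proof of Theorem 5.1.** For the lower bound take the sample of Theorem 4.1 for depth $2\delta/\eta$. Add copies of $(\mathbf 0,\frac12)$, whose loss is zero, until the original examples make up a fraction between $\eta/2$ and $\eta$. Then $E\le\eta$ everywhere and the depth is at least $\delta$.

For the upper bounds write $\langle\cdot\rangle$ for the sample average. We begin with a standard estimate for stationary points (compare [MBM18]). Since $\sigma'$ is bounded below on $[-R,R]$, a stationary point $\mathbf w$ in the ball satisfies

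$$0=\big\langle(\sigma(\mathbf x\cdot\mathbf w)-y)\,\sigma'(\mathbf x\cdot\mathbf w)\;\mathbf x\cdot(\mathbf w-\mathbf w_0)\big\rangle\ge c|\mathbf w-\mathbf w_0|_2^2-\sqrt\eta\,|\mathbf w-\mathbf w_0|_2.$$

Here we added and subtracted $\sigma(\mathbf x\cdot\mathbf w_0)$. Hence $|\mathbf w-\mathbf w_0|_2\le C\sqrt\eta$ and $E(\mathbf w)\le C\eta$.

Take two bottoms and define $\mathbf v$ and $h$ as in Section 3.1. Each residual $\sigma-y$ is monotone along the segment, so $h\le h(0)+h(1)\le C\eta$ on $[0,1]$. By (F1) this forces $\delta\le C\eta$, which proves the first claim.

By (F1), $h$ attains its maximum in the interior of $[0,1]$. At that point

$$0\ge h''=2\big\langle\big(\sigma'^2+(\sigma-y)\sigma''\big)(\mathbf x\cdot\mathbf v)^2\big\rangle\ge c|\mathbf v|_2^2-C\sqrt\eta\,|\mathbf v|_4^2,$$

so $|\mathbf v|_2\le C\eta^{1/4}|\mathbf v|_4$. Let $p=4+\ln(1/\eta)$. Hölder's inequality gives $|\mathbf v|_4^{2-4/p}\le|\mathbf v|_2^{1-4/p}|\mathbf v|_p$. Since $\eta^{-1/p}\le e$, we obtain $|\mathbf v|_4\le C\eta^{1/4}|\mathbf v|_p$. Together with (1) this yields $|\mathbf v|_p\ge c(\delta/\eta)^{1/4}$. The theorem follows from Lemma 3.2, because $(2\mu_p)^{2/p}=O(p)$. $\square$
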